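# Boosting the Nearest Neighbor Smoother in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $K$-nearest neighbor smoother suffers from the curse of dimensionality, and it has been judged too unstable for $L_2$ Boosting. This paper shows that in high dimension a suitably stopped Boosting algorithm can turn it into polynomial regression. Let the covariates be uniform on the sphere of $\mathbb R^d$, with sample size $n$ polynomial in $d$ and positive noise variance. Let $K=d^{\kappa+o(1)}$, where $\kappa>0$ is not an integer, and let $K/n$ tend to a limit $\alpha\in[0,1)$ outside an explicit sequence of critical values. We prove that the smallest prediction error along the whole Boosting path is asymptotically the error of the best polynomial approximation of degree $\min\{\lfloor\kappa\rfloor,L(\alpha)\}$. The step function $L$ jumps at the critical values, which are the Gaussian tail probabilities of the largest zeros of the Hermite polynomials. In this setting, a choice of $K$ and of the number of iterations that depends only on $n$ is asymptotically as good as any rotation equivariant linear smoother. For standard Gaussian covariates and $\alpha>0$, the same critical values decide up to which degree polynomials can be learned.

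## 1. Introduction

Nonparametric regression estimates the function $m$ in the model
$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
without prescribing its form. One of the simplest smoothers averages the responses of the $K$ observations nearest to the point of interest. It is universally consistent in fixed dimension (Stone, 1977), and it adapts to low intrinsic dimension (Kpotufe, 2011). When the covariates fill a space of large dimension $d$, however, the nearest neighbors are far away and the smoother is almost constant. Its error is then nearly all bias.

The bias of a smoother can be estimated by smoothing its residuals. One such correction is the twicing of Tukey (1977), and repeated corrections make up the $L_2$ Boosting algorithm (Friedman, 2001; Bühlmann and Yu, 2003). Di Marzio and Taylor (2008) and Park, Lee and Ha (2009) analyze it for univariate kernel smoothers. Cornillon, Hengartner and Matzner-Løber (2008) develop the bias correction view for a general smoothing matrix $S$. They propose to start from a pilot that oversmooths heavily, and their later paper (2011) uses this idea against the curse of dimensionality.

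The nearest neighbor smoother in high dimension is such a pilot. Yet Cornillon et al. (2008) advise against boosting it. For univariate designs they show that $I-S$ has a singular value larger than one, and they observe that the iterates explode after a few steps. Since Boosting is always stopped early, the statistical question is a different one: how much does the algorithm learn before it becomes unstable? We answer this question exactly for the uniform design on a high dimensional sphere.

The closest results concern positive semidefinite inner product kernels on the sphere. When $n$ lies between $d^{s+c}$ and $d^{s+1-c}$, kernel ridge regression fits the best polynomial of degree $s$ (Ghorbani, Mei, Misiakiewicz and Montanari, 2021), and kernel gradient flow learns these degrees one after another (Ghosh, Mei and Yu, 2021). Those dynamics are stable by construction. The nearest neighbor matrix is neither symmetric nor positive semidefinite, and each of its entries depends on the whole sample. It meets two obstructions that are absent from those results.

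Spectra of related symmetric matrices are studied by Cheng and Singer (2013) and, for geometric graphs, by Liu, Mohanty, Schramm and Yang (2023), Cao and Zhu (2025) and Fernandez and Zhu (2026). Two of our tools, decoupling for kernel matrices and polar coordinates for Gaussian data, appear in Kaushik, Romberg and Muthukumar (2025).

In Section 2, we define the boosted smoother and the high dimensional regime. We check that on the sphere the pilot learns nothing beyond the mean of $m$ unless $n$ is exponential in $d$.

In Section 3, we prove the main result. Let the design be spherical and $n$ polynomial in $d$. Let $\log K/\log d$ tend to a noninteger $\kappa$, and let $K/n$ tend to a noncritical $\alpha<1$. Then the optimally stopped smoother has the error of the best polynomial approximation of degree
$$\min\{\lfloor\kappa\rfloor,\ L(\alpha)\}.$$
The first obstruction involves the number of neighbors rather than the sample size. The second comes from instability. Quadratic terms need $\alpha<1/2$, cubic terms need $\alpha<0.158\ldots$, and quartic terms need $\alpha<0.041\ldots$. For $\alpha>0$ we recover these thresholds with standard Gaussian covariates.

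In Section 4, we show that on the sphere, for generic $\alpha$, replacing $S$ by $SS^t$ removes the second obstruction but not the first. Section 5 gives an explicit stopping rule and compares the resulting smoother with other linear smoothers. All proofs are in the Appendix.

## 2. Recursive bias estimation with nearest neighbors

### 2.1. The boosted smoother

The covariates in (1.1) are independent with law $\nu$. The design is *spherical* if $\nu$ is uniform on the unit sphere of $\mathbb R^d$, $d\ge3$, and *Gaussian* if $\nu=N(0,I_d)$. The errors are independent of each other and of the covariates, with mean zero and fixed variance $\sigma^2>0$.

Let $S_i(x)=1/K$ if $X_i$ is one of the $K$ design points nearest to $x$ in Euclidean distance, and $S_i(x)=0$ otherwise. A design point counts as its own neighbor. The smoothing matrix $S$ has rows $S(X_i)^t$. Following Cornillon et al. (2008), the $k$th boosted smoother is
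$$\widehat m_k(x)=S(x)^tB_kY,\qquad B_k=I+(I-S)+\dots+(I-S)^{k-1}.\tag{2.1}$$
Its values at the design points are $[I-(I-S)^k]Y$, and $\widehat m_1$ is the ordinary nearest neighbor smoother. We measure the prediction error by
$$\mathcal R_k=\mathbb E\big[\|\widehat m_k-m\|^2\mid X_1,\dots,X_n\big],$$
where $\|\cdot\|$ is the norm of $L^2(\nu)$.

Let $P_{\le s}$ be the orthogonal projection onto the polynomials of degree at most $s$, and let $P_{>s}=I-P_{\le s}$. Thus $\|P_{>0}m\|^2$ is the variance of $m(X)$.

### 2.2. The high dimensional regime

Limits are taken as $d\to\infty$, with $n$, $K$ and $m$ depending on $d$. The only assumption on the regression function is that $\|m\|$ stays bounded. Our standing condition is the following.

**(A)** For some $c_0>0$ we have $d^{c_0}\le K<n\le d^{1/c_0}$, and $p:=K/n\to\alpha\in[0,1)$.

Let $Z$ be standard normal, with density $\varphi$. Let $\mathrm{He}_j$ be the monic Hermite polynomials orthogonal for $\varphi$, and let $\zeta_j$ be the largest zero of $\mathrm{He}_j$. The *critical values* are $\alpha_j=\mathbb P(Z>\zeta_j)$, $j\ge1$. They decrease to zero:
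$$\alpha_1=0.5,\qquad\alpha_2\approx0.159,\qquad\alpha_3\approx0.0416,\qquad\alpha_4\approx0.0098.$$
With $\alpha_0=1$, define for noncritical $\alpha$
$$L(\alpha)=j\quad\text{if }\alpha_j<\alpha<\alpha_{j-1},\qquad L(0)=\infty.$$
For $\alpha>0$ we define $z$ by $\mathbb P(Z>z)=\alpha$.

The next proposition is a form of the familiar curse of dimensionality.

**Proposition 2.1.** *For the spherical design and all $1\le K<n$,*
$$\mathbb E\,\mathcal R_1\ge\Big(1-\sqrt{2\log(en)/d}\Big)_+^2\,\|P_{>0}m\|^2 .$$
*Under (A), $\mathcal R_1=\|P_{>0}m\|^2+o_P(1)$.*

**Example with a cubic regression function.** On the sphere, take $n=\lceil d^{3.5}\rceil$ and
$$m(x)=d^{1/2}x_1+d\,x_1x_2+d^{3/2}x_1x_2x_3 .$$
The three terms are spherical harmonics whose squared norms tend to one. Whatever $K$ is, the expected error of the pilot is at least $3-o(1)$, which is the error of predicting zero.

## 3. Boosting the nearest neighbor smoother

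### 3.1. Spherical design

The population version of $S$ averages over a spherical cap of mass $p$. It multiplies the spherical harmonics of degree $j$ by a number $\lambda_j$, and for $\alpha>0$,
$$d^{j/2}\lambda_j\to c_j:=\mathbb E[\mathrm{He}_j(Z)\mid Z\ge z].\tag{3.1}$$
Here $c_0=1$ and $c_j=\varphi(z)\mathrm{He}_{j-1}(z)/\alpha$ for $j\ge1$. Let $\alpha$ be noncritical and $L=L(\alpha)$. Since the zeros of Hermite polynomials interlace, $c_0,\dots,c_L$ are positive and $c_{L+1}$ is negative.

Degree $j$ therefore responds after about $d^{j/2}$ iterations. For large $d$ these time scales separate, and the low degrees are fitted completely before the first unstable degree moves. To state this precisely, put
$$\eta=\sqrt{\log n/K},\qquad\theta_s=\eta+(\log n/d)^{(s+1)/2},$$
and write $\|y\|_n^2=n^{-1}\sum y_i^2$. Let $F_sy$ be the polynomial of degree at most $s$ fitted to the responses $y$ by least squares.

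**Theorem 3.1.** *Let the design be spherical, let (A) hold with $\alpha$ noncritical, and fix an integer $0\le s\le L(\alpha)$. Suppose that $kd^{-s/2}\to\infty$ and $k\theta_s\to0$. There is $c>0$ such that, with $e_k=k\theta_s+\exp(-ckd^{-s/2})$,*
$$\sup_{\|y\|_n\le1}\|S(\cdot)^tB_ky-F_sy\|=O_P(e_k),\qquad \mathcal R_k^{1/2}=\|P_{>s}m\|+O_P(e_k).$$

**Remark 1:** The algorithm sees the covariates only through their lists of nearest neighbors. It nevertheless reproduces polynomial least squares at new points, uniformly over all response vectors.

**Remark 2:** Let $m$ be a polynomial of degree at most $s$, where $s\ge1$ and $\alpha\in(0,\alpha_{s-1})$ is noncritical. If $d^s\log^4n\le n\le d^{s+1}$, then $k=\lceil Cd^{s/2}\log n\rceil$ with $C$ large gives $\mathcal R_k=O_P(d^s\log^{s+3}n/n)$. Up to logarithms, this is the parametric rate.

The next two theorems show that higher degrees are out of reach. The first applies to every vector of adjusted responses, whether or not it comes from Boosting.

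**Theorem 3.2.** *Let the design be spherical and let (A) hold. If $K\le d^{s+1-c}$ for a fixed integer $s\ge0$ and some $c>0$, then*
$$\inf_{\beta\in\mathbb R^n}\|S(\cdot)^t\beta-m\|^2\ge\|P_{>s}m\|^2-o_P(1).$$

This is not a dimension count. The number $n$ of free coefficients may exceed the dimension of the polynomials of degree $s+1$ by any power of $d$.

**Theorem 3.3.** *Let the design be spherical, let (A) hold with $\alpha>0$ noncritical, and put $L=L(\alpha)$. If $K\ge d^{L+1+c}$ for some $c>0$, then*
$$\inf_{k\ge1}\mathcal R_k\ge\|P_{>L}m\|^2-o_P(1).$$

One negative eigenvalue thus blocks all later degrees, including those with positive eigenvalues. This holds even if $m$ has no component of degree $L+1$, because the noise excites that degree. Together, the three theorems give our main result.

**Theorem 3.4.** *Let the design be spherical, let (A) hold with $\alpha$ noncritical, and suppose that $\log K/\log d\to\kappa$, which is not an integer. Then*
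$$\inf_{k\ge1}\mathcal R_k=\|P_{>s}m\|^2+o_P(1),\qquad s=\min\{\lfloor\kappa\rfloor,L(\alpha)\}.$$

**Example continued.** The limiting error of the optimally stopped smoother is as follows.

| $K\sim$ | $d^{0.5}$ | $d^{1.5}$ | $d^{2.5}$ | $0.1\,n$ | $0.3\,n$ | $0.6\,n$ |
|---|---|---|---|---|---|---|
| degree learned | 0 | 1 | 2 | 3 | 2 | 1 |
| $\lim\,\inf_k\mathcal R_k$ | 3 | 2 | 1 | 0 | 1 | 2 |

All six pilots oversmooth completely and have the same limiting error. Their boosted versions are very different.

### 3.2. Gaussian design

With Gaussian covariates, points of small norm appear in a disproportionate number of neighborhoods. This is the hubness effect of Radovanović, Nanopoulos and Ivanović (2010). The population smoother is then far from symmetric, but the critical values do not change.

**Theorem 3.5.** *Let the design be Gaussian and let (A) hold with $\alpha>0$ noncritical. Fix $s\ge1$ and suppose that $K\ge d^{s+c}$ for some $c>0$.*

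*(i) If $s\le L(\alpha)$ and $k=\lceil d^{s/2}\log n\rceil$, then $\mathcal R_k\le C\|P_{>s}m\|^2+o_P(1)$, where $C$ depends only on $s$ and $\alpha$. In particular, polynomials of degree at most $s$ are estimated consistently.*

*(ii) If $s=L(\alpha)+1$ and $m$ is a homogeneous harmonic polynomial of degree $s$ and norm one, such as $x_1\cdots x_s$, then $\mathbb P(\inf_{k\ge1}\mathcal R_k\ge c')\to1$ for some $c'>0$.*

**Remark:** The expansion (A.10) below shows that $S$ is within $o_P(1)$ of a rank one oblique projection whose norm tends to a limit larger than one. A nontrivial projection and its complement have the same norm. Hence the largest singular value of $I-S$ stays above one by a fixed margin, while Boosting works well after polynomially many steps. Singular values alone do not decide whether a smoother is worth boosting.

## 4. Smoother engineering

To stabilize Boosting, Cornillon et al. (2008) suggest replacing $S$ by $S^\star=SS^t$. The corresponding predictor is
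$$\widehat m_k^\star(x)=S(x)^tS^t\sum_{l=0}^{k-1}(I-SS^t)^lY,$$
and we denote its prediction error by $\mathcal R^\star_k$.

**Theorem 4.1.** *Let the design be spherical, let (A) hold, and suppose that $\log K/\log d\to\kappa$, which is not an integer. Put $s=\lfloor\kappa\rfloor$. If $\alpha>0$, assume that $\mathrm{He}_j(z)\ne0$ for all $j<s$. Then*
$$\inf_{k\ge1}\mathcal R_k^\star=\|P_{>s}m\|^2+o_P(1),$$
*and $k=\lceil d^s\log n\rceil$ attains this value up to $o_P(1)$.*

The modification squares the eigenvalues. This removes their signs, and it also squares the time scales.

**Example continued.** With $K\sim0.6\,n$, the engineered smoother is consistent, whereas the best error of the original one tends to 2. With $K\sim d^{1.5}$, the best error of both tends to 2.

## 5. Stopping rules

The range of iterations allowed in Theorem 3.1 is wide and does not depend on $m$ or $\sigma$. A deterministic rule is therefore enough.

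**Theorem 5.1.** *Under the assumptions of Theorem 3.4, the choice*
$$\widehat k=\Big\lfloor\min\big\{\sqrt K/\log n,\ d^{L(\alpha)/2+1/4}\big\}\Big\rfloor$$
*satisfies $\mathcal R_{\widehat k}=\inf_k\mathcal R_k+o_P(1)$. In particular, let the design be spherical and let $\log n/\log d$ tend to a noninteger $\kappa>0$. Then the choices*
$$K=\lfloor n/\log n\rfloor,\qquad k=\lfloor\sqrt K/\log n\rfloor\tag{5.1}$$
*give $\mathcal R_k=\|P_{>\lfloor\kappa\rfloor}m\|^2+o_P(1)$.*

Call a linear smoother $\sum_iw_i(x;X_1,\dots,X_n)Y_i$, with square integrable weights, *equivariant* if the weights do not change when $x$ and all the $X_i$ are rotated together. Radial kernel smoothers, weighted nearest neighbors and kernel ridge regression with a radial kernel are examples. The following bound is a standard dimension argument (see Hsu, 2025), which we include for comparison.

**Proposition 5.2.** *For the spherical design and $n=o(d^{s+1})$, every equivariant linear smoother $\widetilde m$ satisfies $\|\widetilde m-m\|^2\ge\|P_{>s}m\|^2-o_P(1)$.*

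Hence, for every bounded sequence of regression functions, the choice (5.1) is as good up to $o_P(1)$ as any equivariant linear smoother.

## 6. Discussion

In the settings studied here, bias correction reduces the sample size that nearest neighbors need to learn a polynomial from exponential to polynomial in $d$. Instability remains, but it has an exact statistical meaning, since it caps the degree at $L(\alpha)$. Nor is it enough for the pilot to oversmooth. Its neighborhoods should contain very many points and still be a small fraction of the sample.

The results have limits. Both designs are rotation invariant, and for the Gaussian design we identify the thresholds but not the exact limiting error. The statements are asymptotic and hold in probability over the design. Theorem 3.4 excludes integer $\kappa$ and critical $\alpha$. At integer $\kappa$, an eigenvalue and the sampling fluctuations of $S$ have the same polynomial order, and a finer random matrix analysis is needed.

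## Appendix

We give $\mathbb R^n$ the inner product $\langle u,v\rangle_n=n^{-1}\sum u_iv_i$. Adjoints refer to it, and $O_P$ terms for operators are in operator norm. Constants $c,C>0$ do not depend on $d$ or $k$, and $d$ is large. Write $\mathcal Sv=S(\cdot)^tv\in L^2(\nu)$ and $m(X)=(m(X_i))_{i\le n}$. Then $\mathcal S\mathbf 1=1$, $SB_k=I-(I-S)^k$, and
$$\mathcal R_k=\|\mathcal SB_km(X)-m\|^2+\frac{\sigma^2}{n}\|\mathcal SB_k\|_{HS}^2.\tag{A.1}$$

We use standard facts on spherical harmonics (Dai and Xu, 2013). The space $\mathcal H_j$ of harmonics of degree $j$ has dimension $N_j\sim d^j/j!$. The projection $P_j$ onto it has kernel $N_jQ_j(\langle x,y\rangle)$, where $Q_j=Q_j^{(d)}$ is the Gegenbauer polynomial with $Q_j(1)=1$. Let $W=W_d$ be one coordinate of a uniform point on the sphere of $\mathbb R^d$. A kernel $f(\langle x,y\rangle)$ acts on $\mathcal H_j$ as multiplication by $\mathbb E[f(W)Q_j(W)]$. Laplace's formula reads
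$$Q_j^{(d)}(u)=\mathbb E\big(u+\mathrm i\sqrt{1-u^2}\,W_{d-1}\big)^j .$$
The variable in parentheses has modulus at most one, so
$$\sup_{j\ge s}|Q_j(u)|\le C_s(|u|+d^{-1/2})^s.\tag{A.2}$$
The formula also shows that the coefficients of $d^{j/2}Q_j(u/\sqrt d)$ converge to those of $\mathrm{He}_j(u)$.

**Lemma A.1.** *Let $\mathbb P(W\ge\tau)=p$ and $\lambda_j=\mathbb E[Q_j(W)\mid W\ge\tau]$.*

*(a) For all $p\in(0,1)$ and $j\ge1$, $|\lambda_j|\le\sqrt{2\log(1/p)/d}$.*

*(b) Under (A), $\sup_{j>s}|\lambda_j|\le C(\log(e/p)/d)^{(s+1)/2}$.*

*(c) Under (A), (3.1) holds if $\alpha>0$. If $\alpha=0$, then $d^{j/2}\lambda_j\to+\infty$ for each $j\ge1$.*

**Proof.** The density of $W$ is $b_d(1-u^2)^{(d-3)/2}$, with $b_d\sim\sqrt{d/2\pi}$. Integrate the Gegenbauer differential equation and use $Q_j'=j(j+d-2)Q_{j-1}^{(d+2)}/(d-1)$. For $j\ge1$ this gives
$$\mathbb E[Q_j(W)1\{W\ge\tau\}]=\frac{b_d}{d-1}(1-\tau^2)^{(d-1)/2}\,Q^{(d+2)}_{j-1}(\tau).\tag{A.3}$$
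Hence $\lambda_j=\lambda_1Q_{j-1}^{(d+2)}(\tau)$ and $|\lambda_j|\le\lambda_1$. By Jensen's inequality, $e^{t\lambda_1}\le p^{-1}\mathbb Ee^{tW}\le p^{-1}e^{t^2/2d}$ for all $t$, which gives (a). Under (A) we have $-Cd^{-1/2}\le\tau\le\lambda_1$, so (b) follows from (A.2).

If $\alpha>0$, then $\sqrt d\,\tau\to z$, and (A.3) gives (3.1). If $\alpha=0$, then $\sqrt d\,\tau\to\infty$, and Laplace's formula gives $\lambda_j\sim\lambda_1\tau^{j-1}\ge\tau^j$. ∎

We need the inequality of Rudelson (1999), in the form of Vershynin (2012, Theorem 5.48). Let $Z_1,\dots,Z_q$, $q\le n$, be i.i.d. random vectors, and put $\Sigma=q\,\mathbb E\,Z_1\otimes Z_1$ and $b=\mathbb E\max_i\|Z_i\|^2$. Then
$$\mathbb E\Big\|\sum_iZ_i\otimes Z_i-\Sigma\Big\|\le C\big(\sqrt{\|\Sigma\|\,b\log n}+b\log n\big).\tag{A.4}$$
The bound is free of the dimension, so it extends to separable Hilbert spaces by projection.

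For a bounded kernel $h$, let $T_h$ be its integral operator on $L^2(\nu)$, and let $\mathcal T_hv=n^{-1}\sum_iv_ih(\cdot,X_i)$. Let $A_h$ be the matrix with zero diagonal and off-diagonal entries $h(X_i,X_l)/n$. Let $|h|_2$ be the supremum of the $L^2(\nu)$ norms of all sections $h(x,\cdot)$ and $h(\cdot,y)$, and let $|h|_\infty=\sup|h|$. The next lemma is a variant of Theorem 1 of Kaushik et al. (2025).

**Lemma A.2.** *With $t_h=\|T_h\|+|h|_2\sqrt{\log n/n}$,*
$$\mathbb E\|\mathcal T_h\|^2\le Ct_h^2,\qquad\mathbb E\|A_h\|\le C\big(t_h+|h|_\infty\log n/n\big).$$

**Proof.** The operator $\mathcal T_h\mathcal T_h^*=n^{-1}\sum_ih(\cdot,X_i)\otimes h(\cdot,X_i)$ has mean $T_hT_h^*$, so (A.4) gives the first bound.

The matrix $A_h$ is four times the average, over all subsets $\mathcal I$ of $\{1,\dots,n\}$, of its $\mathcal I\times\mathcal I^c$ block padded with zeros. Fix $\mathcal I$ and condition on $(X_l)_{l\notin\mathcal I}$. The rows $Z_i$ of the block are then i.i.d. In Euclidean coordinates, $n\,\mathbb E Z_iZ_i^t$ is a principal submatrix of $\mathcal T_h^*\mathcal T_h$. By (A.4), the expected squared norm of the block is at most
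$$C\,\mathbb E\|\mathcal T_h\|^2+C\,\frac{\log n}{n^2}\,\mathbb E\max_i\sum_{l\ne i}h(X_i,X_l)^2 .$$
Given $X_i$, the last sum has independent terms in $[0,|h|_\infty^2]$. Chernoff's method bounds the expected maximum by $2n|h|_2^2+|h|_\infty^2\log n$. ∎

We next replace the random neighborhoods by balls of mass $p$. Let $U(x,y)$ be the $\nu$-mass of the ball with center $x$ and radius $|x-y|$, and put $\delta=6\eta$. Let $\mathcal A$ be a set with $\nu(\mathcal A^c)\le n^{-8}$. Define
$$\mathbb K(x,y)=p^{-1}1\{U(x,y)\le p\},\qquad \mathbb D(x,y)=p^{-1}1\{|U(x,y)-p|\le p\delta\}$$
on $\mathcal A\times\mathcal A$, and set both kernels to zero elsewhere.

**Lemma A.3.** *For either design, if (A) holds and $\sup_y\int\mathbb D(x,y)\nu(dx)\le C\delta$, then*
$$\|S-A_{\mathbb K}\|+\|\mathcal S-\mathcal T_{\mathbb K}\|=O_P(\eta).$$

**Proof.** Call $x$ *regular* if $x\in\mathcal A$ and the $K$th smallest of the numbers $U(x,X_l)$ lies within $p\delta$ of $p$. For fixed $x$, these numbers are i.i.d. uniform. For $x=X_i$, one of them is zero and the others are i.i.d. uniform. In both cases Chernoff's bound shows that the second requirement fails with probability at most $n^{-8}$.

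Thus all design points are regular with probability tending to one, and the irregular set has measure $O_P(n^{-8})$. Since $|(\mathcal S-\mathcal T_{\mathbb K})v|\le n\|v\|_n$ everywhere, that set contributes $O_P(n^{-3})$ to the operator norm.

For regular $x$ and $X_l\in\mathcal A$ we have
$$|S_l(x)-\mathbb K(x,X_l)/n|\le\mathbb D(x,X_l)/n.$$
The diagonal entries of $S$ equal $1/K\le\eta$, so it remains to bound $\|A_{\mathbb D}\|$ and $\|\mathcal T_{\mathbb D}\|$. The row integrals of $\mathbb D$ are at most $2\delta$. Hence $\|T_{\mathbb D}\|\le C\delta$ by Schur's test. Also $|\mathbb D|_2^2\le C\delta/p$ and $|\mathbb D|_\infty\le1/p$. Lemma A.2 completes the proof. ∎

For the spherical design, we take $\mathcal A$ to be the whole sphere. Then $U$ is symmetric, so Lemma A.3 applies, and $T_{\mathbb K}=\sum_j\lambda_jP_j$.

Given $s$, let $\Phi$ map a polynomial of degree at most $s$ to its values at the design points. Let $\Lambda=\sum_{j\le s}\lambda_jP_j$ and $N=\sum_{j\le s}N_j$, and put
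$$G=\Phi^*\Phi,\qquad A=\Phi\Lambda\Phi^*.$$
When $G$ is invertible, the least squares operator is $F=F_s=G^{-1}\Phi^*$.

**Lemma A.4.** *For the spherical design, under (A) and $d^s\log n=o(n)$,*
$$G=I+O_P\big(\sqrt{N\log n/n}\big),\qquad S=A+O_P(\theta_s),\qquad\mathcal S=\Lambda\Phi^*+O_P(\theta_s).$$
*Consequently $\mathcal S=FS+O_P(\theta_s)$.*

**Proof.** The sections of the reproducing kernel have squared norm $N$, so (A.4) gives the first claim.

The kernel $\mathbb K_s=\sum_{j\le s}\lambda_jN_jQ_j$ satisfies $\mathcal T_{\mathbb K_s}=\Lambda\Phi^*$, and $A$ has entries $\mathbb K_s(X_i,X_l)/n$. Since $\sum_jN_j\lambda_j^2=1/p$, the Cauchy–Schwarz inequality gives $|\mathbb K_s|_\infty\le\sqrt{N/p}$. In particular the diagonal of $A$ is $O(\eta)$.

The remainder $h=\mathbb K-\mathbb K_s$ has $|h|_2^2\le1/p$ and $|h|_\infty\le1/p+\sqrt{N/p}$. By Lemma A.1(b), $\|T_h\|\le C\theta_s$. Lemmas A.2 and A.3 give the next two claims. The last one follows from $FA=\Lambda\Phi^*$. ∎

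**Proof of Proposition 2.1.** Let $V$ be the mass of the cap centered at $x$ whose boundary passes through the $(K+1)$th neighbor. Given $V$, the $K$ nearest points are uniform in this cap. Hence $\mathbb E\widehat m_1=\sum_j\mathbb E[\lambda_j(V)]P_jm$, where $\lambda_j(V)$ is the eigenvalue for a cap of mass $V$.

Since $V$ is a uniform order statistic, $\mathbb E\log(1/V)\le\log(en)$. Lemma A.1(a) and $\mathbb E\mathcal R_1\ge\|\mathbb E\widehat m_1-m\|^2$ give the first claim. For the second, Lemma A.4 with $s=0$ shows that $\mathcal S$ is within $o_P(1)$ of the sample mean operator. ∎

**Proof of Theorem 3.1.** The conditions on $k$ imply $d^s\log n=o(K)$, so Lemma A.4 applies. By Lemma A.1(c), $\lambda_j\ge cd^{-s/2}$ for $j\le s$. With probability tending to one, the eigenvalues of the symmetric matrix $A$ on the range of $\Phi$ therefore lie in $[cd^{-s/2},3/2]$. Both $A$ and $F$ vanish on the orthogonal complement of that range. Hence
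$$\|I-A\|\le1,\qquad\|F(I-A)^k\|\le C\exp(-ckd^{-s/2}).\tag{A.5}$$
Since $k\|S-A\|=o_P(1)$, we have $\max_{l\le k}\|(I-S)^l\|=O_P(1)$. It follows that $\|B_k\|=O_P(k)$ and, by telescoping, that $(I-S)^k=(I-A)^k+O_P(k\theta_s)$. Therefore
$$\mathcal SB_k=FSB_k+O_P(k\theta_s)=F-F(I-A)^k+O_P(k\theta_s),\tag{A.6}$$
which is the first claim.

Next, $FY-P_{\le s}m=G^{-1}\Phi^*\big((P_{>s}m)(X)+\varepsilon\big)$. The vector to which $G^{-1}$ is applied is an average of independent centered terms. Its expected squared norm is $N(\|P_{>s}m\|^2+\sigma^2)/n$. Since $\sqrt{N/n}\le Ck\theta_s$ and $\mathbb E\|Y\|_n^2$ is bounded, Minkowski's inequality gives the second claim. ∎

**Proof of Theorem 3.2.** Put $\Delta=\mathcal S-\mathcal T_{\mathbb K}$.

*Step 1: centered vectors.* We first improve Lemma A.3 to
$$\sup\{\|\Delta v\|:\ \|v\|_n\le1,\ \langle v,\mathbf 1\rangle_n=0\}=o_P(K^{-1/2}).\tag{A.7}$$
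Let $M=\lceil\eta^{-1/2}\rceil$. Split $[p-p\delta,p+p\delta]$ into $2M$ equal intervals $I_b$, and let $h_b=p^{-1}1\{U\in I_b\}$. This kernel has mean $\mu=\delta/M$.

For regular $x$, the neighborhood of $x$ differs from the cap by the design points in several whole layers $\{U\in I_b\}$, and by some points of one more layer. For centered $v$ we have $\mathcal T_{h_b}v=\mathcal T_{h_b-\mu}v$. Hence, at regular points,
$$|\Delta v|\le\sum_b|\mathcal T_{h_b-\mu}v|+\Big(\sum_b(\mathcal T_{h_b}|v|)^2\Big)^{1/2}.$$
In every layer, $|\langle x,y\rangle|\le C\sqrt{\log n/d}$. By (A.2), $\|T_{h_b-\mu}\|\le C\mu\sqrt{\log n/d}$, while $\|T_{h_b}\|=\mu$. Both kernels have $|\cdot|_2^2\le\mu/p$. By Lemma A.2, the left side of (A.7) is
$$O_P\Big(M\big(\mu\sqrt{\log n/d}+\eta\sqrt\mu\big)+\sqrt M\,(\mu+\eta\sqrt\mu)+n^{-3}\Big)=O_P\big(\eta\sqrt{\log n/d}+\eta^{5/4}\big).$$
Under (A), this is $o_P(K^{-1/2})$.

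*Step 2: every coefficient vector produces high degree oscillation.* Fix $J\ge s$. The matrix $\mathcal T_{\mathbb K}^*P_{>J}\mathcal T_{\mathbb K}$ has entries
$$n^{-1}\sum_{j>J}\lambda_j^2N_jQ_j(\langle X_i,X_l\rangle).$$
The expected sum of squares of its off-diagonal entries is at most $\sum_{j>J}N_j\lambda_j^4\le n\sup_{j>J}\lambda_j^2$. By (A) and Lemma A.1(b), we can fix $J$ so large that this is $o(K^{-2})$.

The diagonal entries equal $K^{-1}\big(1-p\sum_{j\le J}N_j\lambda_j^2\big)$. If $\alpha=0$, the subtracted term is at most $Cp\log^J(e/p)$, which tends to zero. If $\alpha>0$, it tends to $\alpha\sum_{j\le J}c_j^2/j!$. By Parseval's identity this limit is less than one, because the indicator of a half-line is not a polynomial. So, with probability tending to one,
$$\|P_{>J}\mathcal T_{\mathbb K}v\|\ge cK^{-1/2}\|v\|_n\qquad\text{for all }v.\tag{A.8}$$

*Step 3: conclusion.* Let $g=P_{>s}m$. Given $\beta$, let $v$ be its centered version and put $u=P_{>s}\mathcal S\beta=P_{>s}\mathcal Sv$. By (A.7) and (A.8), $\|u\|\ge cK^{-1/2}\|v\|_n$. On the other hand,
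$$\langle g,u\rangle=\langle(T_{\mathbb K}g)(X),v\rangle_n+\langle g,\Delta v\rangle .$$
Here $\mathbb E\|(T_{\mathbb K}g)(X)\|_n^2\le C(\log n/d)^{s+1}=o(1/K)$. Hence $|\langle g,u\rangle|\le e\|u\|$ for a random variable $e=o_P(1)$ that does not depend on $\beta$. Finally,
$$\|\mathcal S\beta-m\|^2\ge\|u-g\|^2\ge\|g\|^2-2e\|u\|+\|u\|^2\ge\|g\|^2-e^2 .\qquad∎$$

**Proof of Theorem 3.3.** Apply Lemma A.4 with $s=L+1$. The number $\gamma=-\lambda_{L+1}$ is positive and of exact order $d^{-(L+1)/2}$. Let $\rho=d^{-c'}$, with $0<c'<\min(c,1)/2$ and $c$ as in the statement. With probability tending to one,
$$\|G-I\|\le\rho,\qquad\|S-A\|+\|\mathcal S-\Lambda\Phi^*\|\le\rho\gamma .$$
We work on this event.

*Step 1: invariant subspaces.* The nonzero eigenvalues of $A$ are those of $G^{1/2}\Lambda G^{1/2}$. By Ostrowski's theorem (Horn and Johnson, 1985, Theorem 4.5.9), they are the eigenvalues of $\Lambda$ multiplied by factors in $[1-\rho,1+\rho]$. The spectrum of $A$ thus has three parts:

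- $N_{L+1}$ eigenvalues within $\rho\gamma$ of $-\gamma$;
- the eigenvalue zero;
- eigenvalues in $[\lambda_+,1+\rho]$, where $\lambda_+$ is a small constant times $d^{-L/2}$, so that $\gamma\le C\rho\lambda_+$.

Let $\Theta_-,\Theta_0,\Theta_+$ be the corresponding orthogonal projections. On the circles of radius $\gamma/3$ about $-\gamma$ and $0$, the resolvent of $A$ has norm at most $4/\gamma$. By the Neumann series, the resolvents of $S$ and $A$ differ there by at most $C\rho/\gamma$.

Let $\Pi_-,\Pi_0$ be the Riesz projections of $S$ for these circles, and let $\Pi_+=I-\Pi_--\Pi_0$. They are real and commute with $S$. Contour integration gives
$$\|\Pi_\bullet-\Theta_\bullet\|\le C\rho,\qquad\|(S+\gamma I)\Pi_-\|+\|S\Pi_0\|\le C\rho\gamma .$$
Denote their ranges by $V_-,V_0,V_+$. For $v\in V_+$ we have $\|v-\Theta_+v\|_n\le C\rho\|v\|_n$, and so
$$\|(I-A)v\|_n^2\le(1-\lambda_+)\|v\|_n^2+(\lambda_++5\gamma)C\rho^2\|v\|_n^2 .$$
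These bounds yield
$$\frac{\|(I-S)v\|_n}{\|v\|_n}\ \begin{cases}\ge1+\gamma/2&\text{on }V_-,\\ \le1+C\rho\gamma&\text{on }V_0,\\ \le1-\lambda_+/4&\text{on }V_+.\end{cases}\tag{A.9}$$

*Step 2: prediction from the unstable subspace.* Let $\mathcal E=P_{L+1}\Phi^*$. Then
$$P_{>L}\mathcal S=-\gamma\mathcal E+O(\rho\gamma),\qquad\mathcal E\Theta_0=0,\qquad\|\mathcal E\|^2\le1+\rho .$$
For $v$ in the range of $\Theta_-$,
$$-\gamma\|\mathcal Ev\|^2\le\langle v,Av\rangle_n\le-\gamma(1-\rho)\|v\|_n^2 .$$
Let $\Theta'$ be the orthogonal projection onto the range of $\mathcal E^*$. Since $\mathcal E=\mathcal E\Theta'$, the last display gives $\|(I-\Theta')\Theta_-\|^2\le2\rho$. The two projections have the same rank, so $\Theta_-=\Theta'+o(1)$.

Hence $\mathcal E\Pi_-=\mathcal E+o(1)$. Also $Sv=-\gamma v+O(\rho\gamma\|v\|_n)$ on $V_-$. Therefore, uniformly over $v\in V_-$,
$$\|\mathcal Ev\|=(1+o(1))\|v\|_n,\qquad\|P_{>L}\mathcal Sv-\mathcal ESv\|\le C\rho\|Sv\|_n .$$

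*Step 3: late iterations.* Put $k_*=1/(\gamma\sqrt\rho)$, and take $y\in V_-$ with $\|y\|_n=1$. By Step 2 and (A.9),
$$\|\mathcal SB_ky\|\ge\tfrac12\|SB_ky\|_n\ge\tfrac12\big((1+\gamma/2)^k-1\big).$$
Since $\gamma k_*=d^{c'/2}$, $n$ is polynomial in $d$ and $\sigma>0$, the variance term in (A.1) tends to infinity uniformly over $k>k_*$.

*Step 4: early iterations.* For $k\le k_*$, (A.9) and Step 2 give
$$\|P_{>L}\mathcal SB_k\Pi_+\|\le C\gamma/\lambda_+\le C\rho,\qquad\|P_{>L}\mathcal SB_k\Pi_0\|\le C\rho\gamma k(1+C\rho\gamma)^k\le C\sqrt\rho .$$
Let $y=m(X)$ and $r_k=(I-S)^k\Pi_-y$, so that $SB_k\Pi_-y=r_0-r_k$. We have $\|y\|_n=O_P(1)$ and
$$\mathbb E\|\mathcal Ey-P_{L+1}m\|^2\le N_{L+1}\|m\|^2/n\to0.$$
Hence $\mathcal Er_0=P_{L+1}m+o_P(1)$. By Step 2, uniformly over $k\le k_*$,
$$P_{>L}(m-\mathcal SB_ky)=P_{>L+1}m+\mathcal Er_k+o_P(1+\|\mathcal Er_k\|).$$
The first two terms on the right are orthogonal. By (A.9), $\|r_k\|_n\ge\|r_0\|_n$, so $\|\mathcal Er_k\|\ge\|P_{L+1}m\|-o_P(1)$. The left side therefore has norm at least $\|P_{>L}m\|-o_P(1)$, uniformly over $k\le k_*$. This bounds the bias term in (A.1) from below. ∎

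**Proof of Theorem 3.4.** For the upper bound, apply Theorem 3.1 with $k=\lceil d^{s/2}\log n\rceil$. If $\lfloor\kappa\rfloor\le L(\alpha)$, the lower bound is Theorem 3.2. Otherwise $\kappa>L(\alpha)+1$, and it is Theorem 3.3. ∎

**Proof of Theorem 3.5.** Write
$$\omega(x)=x/|x|,\qquad a(x)=|x|/\sqrt d,\qquad\chi(x)=|x|-\sqrt d,\qquad\xi(x)=(|x|^2-d)/\sqrt{2d}.$$
Under $\nu$, the direction $\omega$ is uniform and independent of $|x|$. The variable $\xi$ converges to a standard normal with all its moments. In every $L^q$ with $q<\infty$, we have $\chi-\xi/\sqrt2\to0$ and $a^{\pm1}\to1$. Take $\mathcal A=\{|\chi|\le5\sqrt{\log n}\}$. Gaussian concentration gives $\nu(\mathcal A^c)\le n^{-8}$.

*Step 1: the population balls.* For a suitable function $t$, the inequality $U(x,y)\le p$ is equivalent to
$$a(x)a(y)\sqrt d\,\langle\omega(x),\omega(y)\rangle-\xi(y)/\sqrt2\ge t(a(x)).$$
Define
$$f_{j,d}(u)=d^{j/2}\,\mathbb E[Q_j(W)1\{\sqrt d\,W\ge u\}],\qquad f_j(u)=\mathbb E[\mathrm{He}_j(Z)1\{Z\ge u\}].$$
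We have $f_{j,d}'(u)=-d^{j/2}Q_j(u/\sqrt d)\,b_dd^{-1/2}(1-u^2/d)_+^{(d-3)/2}$. For fixed $j$, the function $f_{j,d}$ is therefore bounded, and it converges to $f_j$ locally uniformly with all derivatives. Each derivative of fixed positive order is bounded by $Ce^{-u^2/8}$.

The number $t(a)$ solves the equation
$$\int f_{0,d}\Big(\frac{t+\xi(y)/\sqrt2}{a\,a(y)}\Big)\nu(dy)=p .$$
As a function of $(a,t)$, the left side converges locally uniformly with all derivatives to $\mathbb P\big(Z\ge t/\sqrt{a^2+1/2}\big)$. The derivative of this limit in $t$ does not vanish. By the implicit function theorem, $t(a)\to z\sqrt{a^2+1/2}$ with all derivatives on $[1/2,2]$.

For the same reason, changing $p$ to $p(1\pm\delta)$ changes $t(a)$ by $O(\delta)$. Since $\sqrt d\,W$ has a bounded density, integrating over $\omega(x)$ gives $\int\mathbb D(x,y)\nu(dx)\le C\delta$. Thus Lemma A.3 applies.

*Step 2: a finite rank expansion.* On $\mathcal A\times\mathcal A$,
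$$\mathbb K(x,y)=\sum_{j\ge0}d^{-j/2}g_j(a(x),y)\,N_jQ_j(\langle\omega(x),\omega(y)\rangle),\qquad g_j(a,y)=\frac1p\,f_{j,d}\Big(\frac{t(a)+\xi(y)/\sqrt2}{a\,a(y)}\Big).$$
By (A.2) and (A.3), $d^{-j/2}|g_j|\le Cd^{-(s+1)/2}$ uniformly over $j>s$. For $j\le s$, Step 1 shows that each derivative of $g_j$ in $a$ is bounded on $[1/2,2]\times\mathcal A$. Put $\psi_{ij}(y)=\partial_a^ig_j(1,y)/i!$. Since $a-1=\chi/\sqrt d$, Taylor's formula gives
$$d^{-j/2}g_j(a(x),y)=\sum_{i=0}^{s-j}d^{-(i+j)/2}\chi(x)^i\psi_{ij}(y)+O\big((\log n/d)^{(s+1)/2}\big).$$

Let $E$ be the orthogonal sum of one copy of $\mathcal H_j$ for each pair $(i,j)$ with $i+j\le s$. Let $E_\ell$ be the sum of the copies with $i+j=\ell$. For $f$ in the copy $(i,j)$, set
$$\bar\Phi f=1_{\mathcal A}\,\chi^if(\omega),\qquad\bar\Psi f=1_{\mathcal A}\,\psi_{ij}f(\omega),\qquad\Lambda f=d^{-(i+j)/2}f .$$
Let $\Phi,\Psi:E\to\mathbb R^n$ evaluate $\bar\Phi f$ and $\bar\Psi f$ at the design points.

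Let $h$ be the difference between $\mathbb K$ and the kernel of $\bar\Phi\Lambda\bar\Psi^*$. The operator $T_h$ is a direct sum over $j$ of radial integral operators with kernels bounded by $C\theta_s$. Hence $\|T_h\|\le C\theta_s$. The kernel of $\bar\Phi\Lambda\bar\Psi^*$ is a sum of the terms $d^{-j/2}N_jQ_j$, $j\le s$, with bounded radial factors. So it is bounded by $Cd^{s/2}$, and $|h|_2\le C$, $|h|_\infty\le Cd^{s/2}$. As in Lemma A.4, Lemmas A.2 and A.3 give
$$S=A+O_P(\theta_s),\qquad\mathcal S=\bar\Phi\Lambda\Psi^*+O_P(\theta_s),\qquad A=\Phi\Lambda\Psi^*.\tag{A.10}$$

Apply (A.4) in $E\oplus E$, with $b\le Cd^s\log^sn/n$. It shows that $\Phi^*\Phi$, $\Psi^*\Psi$ and $G:=\Psi^*\Phi$ are within $o_P(1)$ of their population versions, which are bounded. Moreover $\|\bar\Phi f\|\ge c\|f\|$, because the moment matrices of $\chi$ have positive definite limits.

*Step 3: the pivots of $G$.* The operator $\bar\Psi^*\bar\Phi$ does not mix different $j$. On the copies of $\mathcal H_j$ it acts as the scalar matrix $\big(\int_{\mathcal A}\psi_{ij}\chi^l\,d\nu\big)_{i,l}$. Let $Z'$ be an independent copy of $Z$, and define the unit vector
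$$(u(a),v(a))=(a,-1/\sqrt2)/\sqrt{a^2+1/2}.$$
By Step 1, the entry $(i,l)$ converges to the $i$th Taylor coefficient at $a=1$ of
$$\alpha^{-1}\mathbb E\big[\mathrm{He}_j(Z)\,(Z'/\sqrt2)^l\,1\{uZ+vZ'\ge z\}\big].$$
The generating function of the Hermite polynomials gives
$$\alpha^{-1}\mathbb E\big[\mathrm{He}_j(Z)\mathrm{He}_l(Z')1\{uZ+vZ'\ge z\}\big]=c_{j+l}\,u^jv^l.$$
So the previous expectation is $u^j$ times a polynomial of degree $l$ in $v-v(1)$, with leading coefficient $2^{-l/2}c_{j+l}$. The Taylor coefficients of the functions $u^j(v-v(1))^l$ form a lower triangular matrix with diagonal $u(1)^jv'(1)^l>0$. The limiting matrix is therefore a lower triangular matrix times an upper triangular one, with pivots
$$u(1)^j\big(v'(1)/\sqrt2\big)^l\,c_{j+l}.$$

Let $D_\infty$ multiply the copy $(l,j)$ by this pivot. It equals one on $E_0$, and it has the sign of $c_\ell$ on all of $E_\ell$. In both cases of the theorem, $c_0,\dots,c_s$ are nonzero. Block Gaussian elimination along $E_0,\dots,E_s$ is continuous in operator norm when the pivots are invertible. Hence $G=V_1DV_2$, where $D=D_\infty+o_P(1)$ is block diagonal, and $V_1$, $V_2$ are lower and upper block triangular with identity diagonal blocks. Both are within $o_P(1)$ of the corresponding factors of the limit.

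From now on, all bounds hold with probability tending to one. The operators $G,V_1,V_2$ and their inverses are bounded. Put $F=\bar\Phi G^{-1}\Psi^*$. Then $FA=\bar\Phi\Lambda\Psi^*$, so $\mathcal S=FS+O_P(\theta_s)$.

*Step 4: a Lyapunov function.* The idea that widely separated scales make the pivots decide stability goes back to Fisher and Fuller (1958). For $r\in\mathbb R^n$, introduce the coordinates
$$w=V_2G^{-1}\Psi^*r,\qquad r^0=r-\Phi G^{-1}\Psi^*r,\qquad|r|_*^2=\|w\|^2+\|r^0\|_n^2 .$$
The norm $|\cdot|_*$ is equivalent to $\|\cdot\|_n$, uniformly in $d$. Also $c\|w\|\le\|Fr\|\le C\|w\|$.

The matrix $A$ sends $(w,r^0)$ to $(Hw,0)$, where $H=V_2\Lambda V_1D$. By triangularity, the block $(\ell,\ell')$ of $H$ is $O(d^{-\max(\ell,\ell')/2})$. The $\ell$th diagonal block is $d^{-\ell/2}(D_{\ell}+O(d^{-1/2}))$. Thus
$$H=\Lambda^{1/2}(D_\infty+o_P(1))\Lambda^{1/2}.$$
Put $\tilde w=\Lambda^{1/2}w$ and $\mathsf J=-\operatorname{sign}(D_\infty)$. Since $D_\infty=1$ on $E_0$,
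$$-\langle w,\mathsf JHw\rangle=\langle\tilde w,|D_\infty|\tilde w\rangle+o_P(\|\tilde w\|^2),\qquad\|Hw\|^2\le\langle\tilde w,|D_\infty|\tilde w\rangle+o_P(\|\tilde w\|^2).$$
With $\gamma=d^{-s/2}$, it follows that for all $w$,
$$\langle(I-H)w,\mathsf J(I-H)w\rangle-\langle w,\mathsf Jw\rangle\ge c\|\tilde w\|^2\ge c\gamma\|w\|^2.\tag{A.11}$$

*Step 5: proof of (i).* Here $\mathsf J=-I$, so (A.11) says that $\|I-H\|^2\le1-c\gamma$. Hence (A.5) holds when $\mathbb R^n$ carries the norm $|\cdot|_*$. Since $k\theta_s\to0$, the argument leading to (A.6) gives $\mathcal SB_k=F+o_P(1)$.

Every polynomial of degree at most $s$ has the form $\sum_{2i+j\le s}a^j\xi^if_{ij}(\omega)$ with $f_{ij}\in\mathcal H_j$. Its squared norm is comparable to $\sum\|f_{ij}\|^2$, by convergence of the radial moments. Since $\|a^j\xi^i-1_{\mathcal A}(\sqrt2\chi)^i\|\to0$, we can write $m=\bar\Phi f+g$ with $\|g\|\le\|P_{>s}m\|+o(1)$. Then
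$$FY-m=\bar\Phi G^{-1}\Psi^*(g(X)+\varepsilon)-g.$$
The vector $\Psi^*(g(X)+\varepsilon)$ has mean $\bar\Psi^*g$ and total variance $O(d^s/n)$. This proves (i).

*Step 6: proof of (ii).* Here $\mathsf J=I$ on $E_s$ and $\mathsf J=-I$ on the other $E_\ell$. Let $q(r)=\langle w,\mathsf Jw\rangle-\|r^0\|_n^2$. If $q(r)>0$, then $|r|_*^2\le2\|w\|^2$. Since $\theta_s=o(\gamma)$, (A.10) and (A.11) give
$$q((I-S)r)-q(r)\ge c\gamma|r|_*^2\qquad\text{whenever }q(r)>0.$$

We have $m=a^sf(\omega)$ with $f\in\mathcal H_s$ and $\|f\|\to1$. Place $f$ in the copy $(0,s)$. Then $y=m(X)=\Phi f+o_P(1)$ and $Fy=m+o_P(1)$. There is only one copy of $\mathcal H_s$, so $V_2f=f+o_P(1)$. Consequently $q(y)=1+o_P(1)$.

Let $r_l=(I-S)^ly$ and $q_l=q(r_l)$. By induction, $q_l$ is positive and increasing. Since $\sqrt{q_{l+1}}+\sqrt{q_l}\le C|r_l|_*$, we get $\sqrt{q_{l+1}}-\sqrt{q_l}\ge c\gamma|r_l|_*$. Summing over $l<k$ gives $\|B_ky\|_n\le C\sqrt{q_k}/\gamma$. Therefore, uniformly over $k\ge1$,
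$$m-\mathcal SB_ky=Fr_k+O_P(\theta_s/\gamma)\sqrt{q_k}+o_P(1).$$
Finally $\|Fr_k\|\ge c\sqrt{q_k}\ge c\sqrt{q_0}$. So the bias term in (A.1) is bounded away from zero, uniformly in $k$. ∎

**Proof of Theorem 4.1.** The predictor has the form $\mathcal S\beta$, so Theorem 3.2 gives the lower bound.

For the upper bound, we return to the notation of Lemma A.4. Lemma A.1(c) gives $\|\Lambda^{-1}\|\le Cd^{s/2}$, and Lemma A.4 gives $\|S\|^2\le3/2$ with probability tending to one. Let $B_k^\star=\sum_{l<k}(I-SS^t)^l$. The singular value decomposition of $S$ then shows that
$$\|I-SS^t\|\le1,\qquad\|S^tB_k^\star\|\le\sqrt{2k},\qquad\|S^t(I-SS^t)^k\|\le Ck^{-1/2}.$$
From $\mathcal S=FS+O_P(\theta_s)$ we obtain
$$\mathcal SS^tB_k^\star=F-F(I-SS^t)^k+O_P(\theta_s\sqrt k).$$
Now $F=G^{-1}\Lambda^{-1}FA$, and $A=S^t+O_P(\theta_s)$ because $A$ is symmetric. Hence
$$F(I-SS^t)^k=O_P\big(d^{s/2}(k^{-1/2}+\theta_s)\big).$$
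For $k=\lceil d^s\log n\rceil$, all error terms tend to zero. We conclude as in the proof of Theorem 3.1. ∎

**Proof of Theorem 5.1.** Let $s$ be as in Theorem 3.4. Since $s<\kappa$ and $s\le L(\alpha)$, we have $\widehat kd^{-s/2}\to\infty$. Also $\widehat k\eta\le(\log n)^{-1/2}$. Either $\kappa<s+1$ or $s=L(\alpha)$, and in both cases $\widehat k\le d^{(s+1)/2-c}$. Thus $\widehat k\theta_s\to0$, and Theorems 3.1 and 3.4 apply. The choice (5.1) is the case $\alpha=0$. ∎

**Proof of Proposition 5.2.** Let $\Pi$ be the orthogonal projection onto the span of the $n$ functions $P_{>s}w_i$. By equivariance, $\mathbb E\Pi$ commutes with rotations, so it acts as a scalar on each $\mathcal H_j$. Its trace is at most $n$, so for $j>s$ this scalar is at most $n/N_j\le n/N_{s+1}=o(1)$. With $g=P_{>s}m$, we get $\mathbb E\|\Pi g\|^2\to0$. The claim follows from $\|\widetilde m-m\|^2\ge\|g\|^2-\|\Pi g\|^2$. ∎
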